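\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,float}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\title{Adaptivity or Asymmetry: Tight Bounds for List Replicable Bias Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm that estimates the biases of $d$ coins is $k$-list replicable if, with high probability, it returns one of $k$ vectors that depend only on the biases and lie within $\eps$ of them in $\ell_\infty$. Chen, Bastan, Pavan and Vinodchandran showed that list size $d+1$ costs $\widetilde\Theta(d^2/\eps^2)$ tosses. Their algorithm is adaptive, and they asked whether it has to be.

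For every fixed failure probability, we show that the answer is decided by symmetry. There is a non-adaptive algorithm with list size $d+1$ and $O(d^2/\eps^2)$ tosses, with no logarithmic factor, and it also works for correlated coins. But if coins of equal bias must be treated alike, the cost with $r$ rounds of adaptivity is $\widetilde\Theta(d^{2+1/(2^r-1)}/\eps^2)$, which is cubic for one round. For $d^{1.01}\le k\le 2^{d/\log d}$ we determine this cost up to constants independent of $r$: it is $\Theta\big(\frac{d}{\eps^2}(d/\log k)^{1/(1-2^{-r})}\big)$.
\end{abstract}

\section{Introduction}

Two runs of a statistical algorithm see different samples and usually give different answers. \emph{List replicability} \cite{DPVV23,CMY23} limits this variation: the answer must almost always come from a short list determined by the distribution being sampled. The standard test case is to estimate the biases of $d$ coins, each to within $\eps$. When the failure probability is small, the shortest possible list has $d+1$ elements \cite{DPVV23}.

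The first algorithm with this list size used $\widetilde O(d^3/\eps^2)$ tosses \cite{DPVV23}. Chen, Bastan, Pavan and Vinodchandran \cite{CBPV26} reduced the number to $\widetilde O(d^2/\eps^2)$ and proved a nearly matching lower bound. Their algorithm shifts a grid at random and, over $O(\log d)$ rounds, spends more and more tosses on the coins that appear close to a grid point. It applies the same rule to every coin, and its saving comes from adaptivity. Their open problem is the case $r=1$ of the following question.
\begin{center}
\textit{How many tosses does $(d+1)$-list replicable estimation take with only $r$ rounds of sampling?}
\end{center}

Fix the failure probability. We show that one round and $O(d^2/\eps^2)$ tosses are enough. We also show that no algorithm that treats the coins alike can come close to this. Such an algorithm needs $d^{3}$ tosses in one round, $d^{7/3}$ in two and $d^{15/7}$ in three, up to logarithms and the factor $1/\eps^2$, and all these exponents are attained. \emph{The quadratic bound can be reached through adaptivity or through asymmetry, and it requires one of the two.}

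We also determine how much of each is required for lists of polynomial size. A symmetric algorithm needs $(1+o(1))\log\log d$ rounds. A non-adaptive algorithm must divide the coins into $d/\mathrm{polylog}(d)$ classes that it treats differently.

\section{Related Works}

\paragraph{List replicability.}
The closest work is \cite{CBPV26}, whose bounds are stated in Section~\ref{sec:prelim}. The earlier algorithms \cite{DPVV23,VDPRV23} are non-adaptive. They round an estimate by a partition in which every small $\ell_\infty$ ball meets few cells, an approach that is nearly cubic at best for polynomial lists \cite{VDPRV23}. The corresponding notion for randomized computation is due to Goldreich \cite{Gol19}.

\paragraph{$\rho$-replicability.}
When the two runs share a random seed \cite{ILPS22}, nearly quadratic non-adaptive algorithms are known \cite{KVYZ23,HIK24,BBE26}. Hopkins et al.\ \cite{HIK24} relate them to tilings of small surface area, such as those of Kindler, O'Donnell, Rao and Wigderson \cite{KORW08}. Our non-adaptive algorithm is built from the rounding scheme of \cite{KORW08}. Every seed contributes its own output to the list, so the difficulty is to manage with only about $d$ seeds.

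\paragraph{Symmetry.}
Braverman and Minzer \cite{BM20} proved that a permutation-invariant body tiling $\R^d$ by integer translations has surface area $\Omega(d/\sqrt{\log d})$, compared with $O(\sqrt d)$ in \cite{KORW08}. Our lower bounds are statistical counterparts of this separation and share its starting point, that a symmetric rule cannot separate equal coordinates. Their setting has neither lists nor adaptive sampling. For $\rho$-replicable problems whose answer does not depend on the labels, symmetry is essentially free \cite{AAC25,BBE26}.

\paragraph{Batches and percolation.}
The exponents $1-2^{-r}$ are familiar from batched bandits \cite{PRCS16,GHRZ19}. Fixing a small set of seeds is Newman's argument \cite{New91}. Letting a random construction fail on small components that are then handled separately goes back to Beck \cite{Bec91}. We bound the components by counting embedded binary trees, as Sznitman \cite{Szn12} and R\'ath \cite{Rat15} do in dependent percolation.

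\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Throughout, $d\ge2$, $[d]=\{1,\dots,d\}$, and $\log$ is to base $2$. Two vectors are \emph{$\eps$-close} if their $\ell_\infty$ distance is at most $\eps$. For an integer $r\ge1$ put
\[a_r=\frac1{1-2^{-r}}=1+\frac1{2^r-1}\in(1,2].\]
Constants in our lower bounds are absolute. Constants in our upper bounds may depend on the failure probability $\delta$, and on nothing else.

\subsection{Sampling Algorithms}
An algorithm tosses coins with unknown biases $\bp\in[0,1]^d$ and returns $Y\in\R^d$. It \emph{uses $N$ samples} if it never makes more than $N$ tosses in total. Its \emph{history} at a given time consists of all its internal randomness and the outcomes seen so far.

An \emph{$r$-round} algorithm decides at the start of each of $r$ rounds, from its history, how often to toss each coin in that round. It is \emph{non-adaptive} if the number of tosses of each coin is fixed beforehand.

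\begin{definition}
An algorithm is \emph{$b$-symmetric} if $[d]$ can be partitioned into $b$ classes so that the following holds for every $\bp$. If $i,j$ are in the same class and $p_i=p_j$, then exchanging $Y_i$ and $Y_j$ does not change the distribution of $Y$. It is \emph{symmetric} if it is $1$-symmetric.
\end{definition}

Every algorithm is $d$-symmetric. Every algorithm that commutes with relabeling the coins is symmetric. This includes the $(d+1)$-list algorithm of \cite{CBPV26}, with its failure symbol read as $\mathbf 0$.

\subsection{List Replicable Algorithms}
\begin{definition}[\cite{DPVV23}]
An algorithm is \emph{$(k,\eps,\delta)$-list replicable} if for every $\bp$ there is a set $L_\bp$ of at most $k$ vectors, all $\eps$-close to $\bp$, with $\Pr(Y\in L_\bp)\ge1-\delta$.
\end{definition}

\begin{theorem}[Theorems 4.2 and 4.3 of \cite{CBPV26}]\label{thm:known}
Let $\eps,\delta\in(0,1/8)$ and $d+1\le k\le2^d$. Every $(k,\eps,\delta)$-list replicable algorithm has $N=\Omega\big(\frac{d^2}{\eps^2\log k}\big)$. For $k=d+1$ there is an adaptive one with $N=O\big(\frac{d^2}{\eps^2}\log\frac d\delta\log\frac1\delta\big)$.
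\end{theorem}

\section{Contributions}

Our first result answers the question of \cite{CBPV26} for every fixed $\delta$.

\begin{theorem}\label{thm:nonadaptive}
For all $\eps,\delta\in(0,1)$ there is a non-adaptive $(d+1,\eps,\delta)$-list replicable algorithm with $N=O(d^2/\eps^2)$. More generally, the mean of an arbitrary distribution on $[0,1]^d$ can be estimated with the same guarantee from $O(d/\eps^2)$ samples, with a list that depends only on the distribution.
\end{theorem}

The second statement answers $d$ non-adaptive statistical queries with list size $d+1$, for which \cite{DPVV23} uses $O(d^2\log d/\eps^2)$ samples. By Theorem~\ref{thm:known}, both statements are optimal up to a factor $\log d$. The hidden constant is $\exp(O(\delta^{-1}\log(2/\delta)))$, and we make no claim about running time.

The next two results give the complexity of symmetric algorithms.

\begin{theorem}\label{thm:lower}
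Let $\eps,\delta\in(0,1/8)$, $d+1\le k\le2^d$ and $r\ge1$. Every symmetric $r$-round $(k,\eps,\delta)$-list replicable algorithm has
\[N=\Omega\left(\frac d{\eps^2}\Big(\frac d{\log k}\Big)^{a_r}\right).\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $\eps,\delta\in(0,1)$, $d+1\le k\le2^d$ and $r\ge1$. There is a symmetric $r$-round $(k,\eps,\delta)$-list replicable algorithm, non-adaptive when $r=1$, with
\[N=O\left(\frac d{\eps^2}\Big(\frac d{\log(2k/d)}\Big)^{a_r}+\frac{d\log d}{\eps^2}\right).\]
\end{theorem}

These agree up to constants for $d^{1.01}\le k\le2^{d/\log d}$, and up to $O(\log^2d)$ for all $k$. The last result connects the cubic and quadratic non-adaptive bounds.

\begin{theorem}\label{thm:classes}
Let $\eps,\delta\in(0,1/8)$, $d+1\le k\le2^d$ and $b\in[d]$. Every non-adaptive $b$-symmetric $(k,\eps,\delta)$-list replicable algorithm has $N=\Omega\big(\frac{d^3}{b\eps^2\log^4k}\big)$. There is a non-adaptive $b$-symmetric algorithm with list size $O(d\log d)$ and $N=O\big(\frac{d^3\log d}{b\eps^2}\big)$.
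\end{theorem}

The lower bounds are proved in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}.

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcc}
\toprule
Reference & Algorithms & Lower bound & Upper bound\\
\midrule
\cite{DPVV23} & non-adaptive & --- & $d^3\log d$\\
\cite{CBPV26} & adaptive & $d^2/\log d$ & $d^2\log d$\\
This work & non-adaptive & --- & $d^2$\\
This work & symmetric, non-adaptive & $d^3/\log^2d$ & $d^3$\\
This work & symmetric, $r$ rounds & $d\,(d/\log d)^{a_r}$ & $d^{1+a_r}$\\
\bottomrule
\end{tabular}
\caption{The order of $\eps^2N$ for list size $d+1$ and fixed $\delta$.}
\end{table}

\section{Lower Bound}\label{sec:lower}

In this section $\eps,\delta<1/8$ and the algorithm is $(k,\eps,\delta)$-list replicable. We look only at the set
\[S=\{i:Y_i\ge1/2\}.\]
For $V\subseteq[d]$, let $Q_\bp(V)$ be the probability that $S=V$ when the biases are $\bp$.

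\subsection{Coins of Equal Bias}

\begin{lemma}\label{lem:orbit}
The following hold for every $\bp$.
\begin{enumerate}
\item With probability at least $3/4$, $Y$ is $\eps$-close to $\bp$ and $Q_\bp(S)\ge1/(8k)$.
\item Let $B$ be a set of coins of the same class and the same bias. If $|B\cap V|\ge t$ and $|B\setminus V|\ge t$, then $Q_\bp(V)\le2^{-t}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The members of $L_\bp$ of probability below $1/(8k)$ have total probability at most $1/8$, which gives item 1. Permuting $B$ turns $V$ into $\binom{|B|}{|B\cap V|}\ge2^t$ different sets, all equally likely, which gives item 2.
\end{proof}

\subsection{Proof Overview}
We draw the biases independently from equally spaced levels, with about $\log k$ coins on each level. By Lemma~\ref{lem:orbit}, every level lies almost entirely inside $S$ or almost entirely outside it. The set $S$ contains the top level and misses the bottom one, so it makes a sharp cut between two adjacent levels. Such a cut is possible only if many coins on these levels have been tossed very often.

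The algorithm may cut wherever it likes, but it must first find the coins of some level. A coin tossed $n$ times is located only to within $n^{-1/2}$. This limits how well the next round can be aimed, and iterating the limit $r$ times gives the exponent $a_r$.

\subsection{Posterior Distributions and Rounds}\label{sec:posterior}
Let $C_0$ be a large absolute constant, and put
\[m=\Big\lfloor\frac d{C_0\log k}\Big\rfloor,\qquad s=\frac dm\ge C_0\log k,\qquad T=\frac{N\eps^2}d.\]
Theorem~\ref{thm:lower} asserts that $T=\Omega((d/\log k)^{a_r})$. Theorem~\ref{thm:known} gives $T=\Omega(1)$, so we may assume $m\ge100$. After raising $N$ by a constant factor, we may also assume $T\ge1$.

The \emph{levels} are $m$ equally spaced points from $\frac12-2\eps$ to $\frac12+2\eps$. They lie in $[\frac14,\frac34]$, and their spacing is $\Delta=4\eps/(m-1)\le5\eps/m$. A level is \emph{central} if it is within $3\eps/2$ of $\frac12$.

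Let $p_1,\dots,p_d$ be independent uniformly random levels. Fix a history in which coin $i$ has been tossed $t_i$ times with $h_i$ heads. As a function of $\bp$, its likelihood is proportional to $\prod_ip_i^{h_i}(1-p_i)^{t_i-h_i}$. So given the history, the biases remain independent, with distributions $\mu_i(g)\propto g^{h_i}(1-g)^{t_i-h_i}$.

\begin{lemma}\label{lem:posterior}
Suppose $t_i\le n$, where $n\ge4/\eps^2$.
\begin{enumerate}
\item If $g$ and $g\pm u$ are levels, then $\mu_i(g-u)+\mu_i(g+u)\ge2e^{-8nu^2}\mu_i(g)$.
\item If $g$ is central, then $\mu_i(g)\le e^8\Delta\sqrt n$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $h_i\ln g+(t_i-h_i)\ln(1-g)$ has second derivative at least $-16n$ on $[\frac14,\frac34]$. Hence $\mu_i(g-u)\mu_i(g+u)\ge e^{-16nu^2}\mu_i(g)^2$, and the AM--GM inequality gives item 1.

There are at least $1/(\Delta\sqrt n)$ numbers $u\in\Delta\Z$ with $|u|\le n^{-1/2}$. For each of them $g\pm u$ are levels, because $n^{-1/2}\le\eps/2$. Summing item 1 over them gives $2\ge2e^{-8}\mu_i(g)/(\Delta\sqrt n)$.
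\end{proof}

\begin{lemma}\label{lem:rounds}
There is a number $n_r\ge4/\eps^2$ with $\eps^2n_r=O(T^{2/a_r})$ such that the following holds with probability at least $1-2me^{-s/20}$. On every central level, at most $s/10$ coins are tossed more than $n_r$ times.
\end{lemma}
\begin{proof}
Let $K_l=100\,l^2e^{9+l^3}$, and define
\[n_0=4/\eps^2,\qquad n_j=K_{r-j+1}\,(T/\eps)\sqrt{n_{j-1}}\quad(j\in[r]).\]
By induction $n_j\ge n_0$. Since $\sum_l2^{-l}\ln K_l$ converges,
\[\eps^2n_r=4^{2^{-r}}\prod_{l=1}^r(K_lT)^{2^{1-l}}=O\big(T^{2-2^{1-r}}\big)=O(T^{2/a_r}).\]

Let $I_j$ be the set of coins that have at most $n_{j-1}$ tosses in total after round $j-1$ and more than $n_j$ after round $j$. Every coin that ends with more than $n_r$ tosses is in some $I_j$. The set $I_j$ has at most $N/n_j$ elements and is determined by the history before round $j$.

Fix a central level $g$ and a round $j$. Write $l=r-j+1$ and $x_l=s/(20l^2)$. Given the history before round $j$, the number $X_j$ of coins of $I_j$ on level $g$ is a sum of independent Bernoulli variables. By Lemma~\ref{lem:posterior}, its mean is at most
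\[\frac N{n_j}\,e^8\Delta\sqrt{n_{j-1}}=\frac{e^8d\Delta}{\eps K_l}\le\frac{5e^8s}{K_l}=e^{-1-l^3}x_l.\]
The Chernoff bound $\Pr(X\ge x)\le(e\EE X/x)^x$ gives $\Pr(X_j\ge x_l)\le e^{-ls/20}$. Since $\sum_lx_l<s/10$, a union bound over $j$ and $g$ finishes the proof.
\end{proof}

\subsection{Lower Bound for Symmetric Algorithms}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Call a coin \emph{light} if it is tossed at most $n_r$ times. Let $A(g)$ be the number of light coins of $S$ on level $g$. The final history determines both $S$ and the light coins. Given that history, $A(g)$ is therefore a sum of independent Bernoulli variables with mean
\[\bar A(g)=\sum_{i\in S,\ i\text{ light}}\mu_i(g).\]
We claim that with positive probability the following all hold.
\begin{enumerate}
\item $Y$ is $\eps$-close to $\bp$, and $Q_\bp(S)\ge1/(8k)$.
\item On every central level, all but $s/10$ of the coins are light.
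\item Every level has between $0.9s$ and $1.1s$ coins.
\item $|A(g)-\bar A(g)|\le s/20$ for every level $g$.
\end{enumerate}
The first has probability at least $3/4$. The second and third fail with probability $me^{-\Omega(s)}$, by Lemma~\ref{lem:rounds} and the Chernoff bound. For the fourth, every sum $X$ of independent Bernoulli variables satisfies
\[\Pr\big(X\le1.1s\text{ and }|X-\EE X|>s/20\big)\le e^{-\Omega(s)}.\]
(Use the two-sided Chernoff bound if $\EE X\le3s$, and the lower tail otherwise.) The third condition ensures $A(g)\le1.1s$. Since $m\le k$ and $s\ge C_0\log k$, the claim follows when $C_0$ is large. Fix such an outcome.

Call a level \emph{high} if at most $s/20$ of its coins are outside $S$, and \emph{low} if at most $s/20$ are inside. As $s/20>\log(8k)$, Lemma~\ref{lem:orbit} shows that every level is high or low, and no level is both. Levels below $\frac12-\eps$ are low, and levels above $\frac12+\eps$ are high. So the smallest high level $g$ is central, and
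\[A(g)\ge0.9s-0.05s-0.1s=0.75s,\qquad A(g-\Delta)\le0.05s,\qquad A(g+\Delta)\le1.1s.\]
Summing item 1 of Lemma~\ref{lem:posterior} over the light coins of $S$, we obtain
\[1.25s\ \ge\ \bar A(g-\Delta)+\bar A(g+\Delta)\ \ge\ 2e^{-8n_r\Delta^2}\bar A(g)\ \ge\ 1.4s\,e^{-8n_r\Delta^2}.\]
Hence $n_r\Delta^2=\Omega(1)$, that is, $\eps^2n_r=\Omega(m^2)$. Lemma~\ref{lem:rounds} and $a_r\le2$ give $T=\Omega(m^{a_r})$.
\end{proof}

\subsection{\texorpdfstring{Lower Bound for $b$-Symmetric Algorithms}{Lower Bound for b-Symmetric Algorithms}}
With $b$ classes the algorithm must make $b$ sharp cuts. We add up their costs with a Poincar\'e inequality.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:classes}]
In this proof put
\[\tau=\frac1{32k},\qquad s=2\lceil\log(32k)\rceil,\qquad m=\Big\lfloor\frac d{16bs}\Big\rfloor,\qquad n=\frac{2N}d.\]
If $m=0$, then $d/b=O(\log k)$ and Theorem~\ref{thm:known} suffices. Assume $m\ge1$.

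At least $d/2$ coins are tossed at most $n$ times. Within each class, divide these coins into blocks of size $(2m+1)s\le d/(4b)$. At most $d/4$ of them are left over, so we get at least $b$ blocks. Keep $b$ blocks and give all other coins bias $\frac12$.

Divide each block into groups $0,\dots,2m$ of $s$ coins, and let $\Delta=4\eps/m$. Group $2j$ gets the bias $g_j=\frac12-2\eps+j\Delta$. Group $2j-1$ gets the bias $g_{j-1}+\theta_v\Delta$, where every odd group $v$ of every block has its own parameter $\theta_v\in[0,1]$. This defines $\bp(\theta)$ for $\theta\in[0,1]^{bm}$.

Let $\mathcal V$ consist of the sets that, in every block, miss group $0$ and contain group $2m$. For $V\in\mathcal V$ put
\[q_V(\theta)=Q_{\bp(\theta)}(V),\qquad f_V=\max\big(\sqrt{q_V}-\sqrt\tau,\,0\big).\]
If $Y$ is $\eps$-close to $\bp(\theta)$, then $S\in\mathcal V$. If $q_V\ge4\tau$, then $f_V^2\ge q_V/4$. So item 1 of Lemma~\ref{lem:orbit} gives $\sum_Vf_V^2\ge3/16$ everywhere.

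Fix $V\in\mathcal V$. In each block, consider the first group that has at least half of its coins in $V$, together with the preceding group. These two groups have the same bias on one face of the parameter cube. On that face $q_V\le2^{-s/2}\le\tau$ by item 2 of Lemma~\ref{lem:orbit}. Thus the Lipschitz function $f_V$ vanishes on $b$ faces with distinct normal directions. The Cauchy--Schwarz inequality along each of these directions gives
\begin{equation}\label{eq:poincare}
\int\norm{\nabla f_V}_2^2\,d\theta\ \ge\ b\int f_V^2\,d\theta.
\end{equation}

We bound the gradient by the usual proof of the level-one inequality. Let $Z$ be the derivative of the log-likelihood of the tosses along a unit vector $w$. It is a sum of independent centered terms. An odd group $v$ contributes at most $sn$ terms, each confined to an interval of length $\frac{16}3|w_v|\Delta$. By Jensen's inequality and Hoeffding's lemma, for all real $\lambda$,
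\[e^{\lambda\EE[Z\mid S=V]}\le\frac{\EE e^{\lambda Z}}{q_V}\le\frac{e^{4\lambda^2sn\Delta^2}}{q_V}.\]
Since $\EE[Z\mid S=V]=\partial_w\ln q_V$, optimizing $\lambda$ yields $\norm{\nabla\ln q_V}_2^2\le16sn\Delta^2\ln(1/q_V)$. Hence, almost everywhere,
\[\norm{\nabla f_V}_2^2\le4sn\Delta^2\ln(1/\tau)\,q_V.\]
Summing \eqref{eq:poincare} over $V$ gives $4sn\Delta^2\ln(1/\tau)\ge3b/16$. Therefore $n=\Omega\big(\frac{bm^2}{\eps^2\log^2k}\big)=\Omega\big(\frac{d^2}{b\eps^2\log^4k}\big)$.
\end{proof}

\section{Upper Bound}\label{sec:upper}

\subsection{Proof Overview}
For Theorem~\ref{thm:nonadaptive} we fix $(1+2\eta)d$ independent copies of a random rounding map, where $\eta$ is a small constant. The algorithm computes a few independent estimates of $\bp$ and uses a map that rounds all of them to the same point. With high probability this point is the most likely value of that map, so each map adds only one element to the list.

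This works except at places where nearly all the maps have a boundary. There are $\exp(\Theta(d\log d))$ places to check, too many for a union bound over $O(d)$ maps. A Euclidean ball of constant radius, however, contains only $\exp(O(d))$ of them. We use this to show that the bad places form clusters of polylogarithmic diameter. Inside a cluster only polylogarithmically many coordinates can move appreciably, and there a union bound succeeds with $\eta d$ further maps.

For Theorem~\ref{thm:upper} we keep the random shift of \cite{CBPV26}. Rather than declaring a coin finished, we toss it a number of times that decays polynomially with its apparent distance from the grid. This avoids a union bound over coins and rounds.

\subsection{Shifts and Correlated Sampling}\label{sec:tools}
For $\bx\in\R^d$ and $u\in[0,1)$, let $R_u(\bx)=(\lfloor x_i+u\rfloor)_{i\in[d]}$. As in \cite{CBPV26}, each coordinate jumps at most once as $u$ increases. So $[0,1)$ splits into at most $d+1$ intervals on which $R_u(\bx)$ is constant, and every value is $1$-close to $\bx$.

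We also use \emph{correlated sampling} \cite{Hol07}. Let $(\phi_\bx)$ be countably many probability densities on a space $\Omega$, and let
\[G_\bx=\{(\omega,h):0\le h<\phi_\bx(\omega)\},\]
a set of measure $1$. Take a Poisson process of unit intensity on triples $(\omega,h,\text{time})$ in $\Omega\times[0,\infty)^2$. The \emph{sample for $\bx$} is the $\omega$-coordinate of the earliest point over $G_\bx$. That point is uniform in $G_\bx$, so the sample has density $\phi_\bx$. The samples for $\bx$ and $\bx'$ differ with probability at most
\begin{equation}\label{eq:corr}
|G_\bx\triangle G_{\bx'}|\,/\,|G_\bx\cup G_{\bx'}|\le\norm{\phi_\bx-\phi_{\bx'}}_{L^1}.
\end{equation}

The next construction and its first two properties are essentially those of \cite{KORW08}. The third property says that distant points are rounded almost independently.

\begin{lemma}\label{lem:foam}
There is an absolute constant $c_1>0$ with the following property. For integers $d\ge5$ and $M\ge1$, there is a random map $F$ from $\Gamma=\frac1M\Z^d$ to $\R^d$ such that:
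\begin{enumerate}
\item $F(\bx)$ is $1$-close to $\bx$, and $F$ commutes with translations by $d\Z^d$.
\item $\Pr(F(\bx)\ne F(\bx'))\le\pi\norm{\bx-\bx'}_2$.
\item Let $A,B\subseteq\Gamma$ be finite, with $\ell\le\norm{\bx-\bx'}_2\le d/2$ for all $\bx\in A$ and $\bx'\in B$. Then the law of $(F|_A,F|_B)$ is within total variation distance $2|A||B|e^{-c_1\ell^2}$ of the product of its marginals.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi(\by)=\prod_i\cos^2(\pi y_i/2)$ on $[-1,1]^d$ and $\phi=0$ elsewhere. This is a probability density. Let $\phi_\bx$ be its translate by $\bx$, viewed on the torus $\Omega=\R^d/d\Z^d$. Define $F(\bx)$ as the representative in $\bx+[-1,1]^d$ of the sample for $\bx$. Item 1 is immediate.

The partial derivatives of $\sqrt\phi$ are orthogonal in $L^2$ and have norm $\pi/2$. So for every unit vector $w$,
\[\norm{\partial_w\phi}_{L^1}\le2\norm{\partial_w\sqrt\phi}_{L^2}=\pi.\]
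In item 2 we may assume $\norm{\bx-\bx'}_2<1$, and then equal samples have equal representatives. Now apply \eqref{eq:corr}.

For $\bx\in A$ and $\bx'\in B$ we have $|G_\bx\cap G_{\bx'}|\le\int\sqrt{\phi_\bx\phi_{\bx'}}=\prod_i\gamma(x_i-x_i')$, where
\[\gamma(t)=\Big(1-\frac{|t|}2\Big)\cos\frac{\pi t}2+\frac1\pi\sin\frac{\pi|t|}2\quad\text{for }|t|\le2,\]
and $\gamma(t)=0$ otherwise. This function is continuous, is less than $1$ for $t\ne0$, and equals $1-\pi^2t^2/8+O(|t|^3)$ near $0$. Hence $\gamma(t)\le e^{-c_1t^2}$ for some $c_1>0$, and $|G_\bx\cap G_{\bx'}|\le e^{-c_1\ell^2}$.

Resample the Poisson process over $G=\bigcup_{\bx\in A}G_\bx$, and call the resulting map $F'$. It has the law of $F$ and is independent of $F|_A$. For $\bx'\in B$ we have $F'(\bx')=F(\bx')$ unless, in one of the two processes, the earliest point over $G_{\bx'}$ lies over $G$. This has probability at most $2|G\cap G_{\bx'}|$. Summing over $B$ proves item 3.
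\end{proof}

\subsection{Upper Bound for Non-Adaptive Algorithms}
We prove a statement about arbitrary estimators.

\begin{theorem}\label{thm:rounding}
For every $\delta\in(0,1)$ there are $s\in\mathbb N$ and $c>0$ such that, for all $d$ and $\eps>0$, some randomized map $\Phi\colon(\R^d)^s\to\R^d$ has the following property. Let $\bp\in\R^d$, and let $X_1,\dots,X_s$ be i.i.d.\ with $\EE\norm{X_1-\bp}_2^2\le c\eps^2$. Then some fixed set of at most $d+1$ vectors, all $\eps$-close to $\bp$, contains $\Phi(X_1,\dots,X_s)$ with probability at least $1-\delta$.
\end{theorem}

The empirical mean of $n$ samples from a distribution on $[0,1]^d$ has expected squared Euclidean error at most $d/n$. Taking $n=\lceil d/(c\eps^2)\rceil$ for each $X_a$ gives Theorem~\ref{thm:nonadaptive}.

To prove Theorem~\ref{thm:rounding}, rescale so that $\eps=3$. Define the parameters
\[\eta=\delta/7,\qquad s=\lceil\log(4/\eta^2)\rceil,\qquad m=\lceil(1+2\eta)d\rceil\le2d,\qquad m'=\lceil\eta d\rceil,\]
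\[R=Cs/\eta,\qquad\rho=e^{-R},\qquad M=\lceil\sqrt d/\rho\rceil,\qquad\Gamma=\tfrac1M\Z^d,\]
where $C$ is a sufficiently large absolute constant. Until the end of the proof, assume that $d\ge d_0$ for a sufficiently large $d_0=d_0(\delta)$.

Every point of $\R^d$ is within Euclidean distance $\rho/2$ of $\Gamma$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, and $M\le2\sqrt d/\rho$. Comparing volumes shows that
\begin{equation}\label{eq:count}
\text{a Euclidean ball of radius $t\ge\rho$ contains at most $(17t/\rho)^d$ points of $\Gamma$.}
\end{equation}

\begin{definition}
A \emph{tuple at $\bx$} is a sequence $(\bx_1,\dots,\bx_s)\in\Gamma^s$ with $\bx_1=\bx$ and $\norm{\bx_a-\bx}_2\le2\rho$ for all $a$. A map \emph{splits} a tuple if it is not constant on it.

Given maps $F_1,\dots,F_m$, a tuple is \emph{bad} if more than $(1+\eta)d$ of them split it. A point $\bx$ is \emph{bad} if some tuple at $\bx$ is bad. \emph{Clusters} are the components of the graph that joins bad points at Euclidean distance at most $1$.
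\end{definition}

\begin{lemma}\label{lem:clusters}
There are realizations $F_1,\dots,F_m$ of the map in Lemma~\ref{lem:foam} for which every cluster has Euclidean diameter at most $\Lambda=O(\log^4d)$.
\end{lemma}
\begin{proof}
Let $\ell_h=R\cdot10^h$, let $H$ be the least integer with $2^H>\log(dM)$, and put $\Lambda=2\ell_H=O(\log^4d)$.

A \emph{$0$-tree at $\bx$} is a tuple at $\bx$. An \emph{$(h+1)$-tree at $\bx$} consists of an $h$-tree at $\bx$ and an $h$-tree at some $\bx'\in\Gamma$ with $\ell_h\le\norm{\bx-\bx'}_2\le2\ell_h$. An $h$-tree has $2^h$ tuples, and we call it bad if all of them are bad. Its points lie within
\[2\rho+\sum_{i<h}2\ell_i\le\ell_h/4\]
of $\bx$. So points in different halves of an $(h+1)$-tree are at distance between $\ell_h/2$ and $3\ell_h$. For $h<H$ the latter is at most $d/2$.

\emph{A large cluster contains a bad $H$-tree.}
Suppose a cluster has diameter greater than $2\ell_H$. From each of its points $\bx$, a path with steps of length at most $1$ leads to distance more than $\ell_H$. For every $h<H$, this path visits a point whose distance from $\bx$ is in $[\ell_h,2\ell_h]$. By induction on $h\le H$, there is a bad $h$-tree at every point of the cluster. It thus suffices to rule out bad $H$-trees.

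\emph{Counting trees.}
Let $\nu_h$ be the number of $h$-trees at a given point. By \eqref{eq:count}, $\nu_0\le34^{ds}$ and $\nu_{h+1}\le\nu_h^2(34\ell_h/\rho)^d$. Since $\sum_{h\ge0}2^{-h-1}=\sum_{h\ge0}h2^{-h-1}=1$,
\begin{equation}\label{eq:trees}
\nu_H\le\Big(34^s\prod_{h\ge0}(34\ell_h/\rho)^{2^{-h-1}}\Big)^{d2^H}=\big(340\cdot34^sR/\rho\big)^{d2^H}.
\end{equation}

\emph{The probability that a tree is bad.}
By item 2 of Lemma~\ref{lem:foam}, the random map $F$ splits a given tuple with probability at most $7s\rho$. Put $w=1/(7s\rho)\in[1,e^R]$. Let $\lambda_h$ be the supremum of $\EE w^X$ over all $h$-trees, where $X$ counts the tuples of the tree that $F$ splits. Then $\lambda_0\le2$. For $h<H$, item 3 applied to the two halves of an $(h+1)$-tree gives
\[\lambda_{h+1}\le\lambda_h^2+w^{2^{h+1}}\cdot2s^24^he^{-c_1\ell_h^2/4}\le\lambda_h^2+\exp\Big(2^{h+2}R-\frac{c_1}4100^hR^2\Big)\le\lambda_h^2+1.\]
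As $\lambda_h\ge1$, this implies $\lambda_{h+1}+1\le(\lambda_h+1)^2$, and so $\lambda_H\le3^{2^H}$.

Now draw $F_1,\dots,F_m$ independently. On a bad $H$-tree they make more than $(1+\eta)d2^H$ splits in total. By Markov's inequality, a given $H$-tree is bad with probability at most
\begin{equation}\label{eq:bad}
\lambda_H^m\,w^{-(1+\eta)d2^H}\le\big(9(7s\rho)^{1+\eta}\big)^{d2^H}.
\end{equation}

By periodicity we need only consider trees at $(dM)^d$ points. By \eqref{eq:trees} and \eqref{eq:bad}, a bad $H$-tree exists with probability at most
\[(dM)^d\,\big(3060\cdot34^s(7s)^{1+\eta}R\,\rho^\eta\big)^{d2^H}.\]
Here $\rho^\eta=e^{-Cs}$ and $R\le Cs2^s$, so the second base is at most $1/2$ when $C$ is large. By the choice of $H$, the probability is less than $1$.
\end{proof}

Fix these maps, and choose one point in each cluster. For a bad point $\bx$, let $o(\bx)$ be the chosen point of its cluster. Let $z(\bx)$ be obtained from $\bx-o(\bx)$ by applying
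\[t\mapsto\operatorname{sign}(t)\max(|t|-1,0)\]
to every coordinate. Then $o(\bx)+z(\bx)$ is $1$-close to $\bx$, and within a cluster $z$ does not increase Euclidean distances. The vector $z(\bx)$ lies in $\Gamma$ and has at most $\Lambda^2$ nonzero entries, each of absolute value at most $\Lambda$. The set $\mathcal Z$ of all such vectors satisfies $\log|\mathcal Z|=O(\log^9d)$.

\begin{lemma}\label{lem:backup}
There are realizations $F'_1,\dots,F'_{m'}$ of the map in Lemma~\ref{lem:foam} such that any two points of $\mathcal Z$ at distance at most $2\rho$ receive different values from at most $\eta m'$ of them.
\end{lemma}
\begin{proof}
Draw the maps independently. Each separates a given pair with probability at most $7\rho\le\eta/2$. By Hoeffding's inequality, the claim fails with probability at most $|\mathcal Z|^2e^{-\eta^2m'/2}$. This is less than $1$ for $d\ge d_0$.
\end{proof}

\begin{algorithm}[H]
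\caption{The map $\Phi(X_1,\dots,X_s)$}
Move each $X_a$ to a nearest point $\bx_a\in\Gamma$\;
\lIf{$(\bx_1,\dots,\bx_s)$ is not a tuple at $\bx_1$}{\Return $\mathbf 0$}
\eIf{$\bx_1$ is bad}{
\Return $o(\bx_1)+F'_j(z(\bx_1))$ for a uniformly random $j\in[m']$\;
}{
\Return $F_j(\bx_1)$ for a uniformly random $j$ such that $F_j$ does not split the tuple\;
}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:rounding}]
Take $c\le\eta\rho^2/(36s)$. By Markov's inequality, all $X_a$ are within Euclidean distance $\rho/2$ of $\bp$ except with probability $\eta$. Conditioned on this event, the $\bx_a$ are i.i.d.\ from a distribution $\mu$ on grid points within $\rho$ of $\bp$. In particular they form a tuple.

For $j\in[m]$, put in the list a most likely value $\by_j$ of $F_j$ under $\mu$. Every other value has probability at most $1/2$. So $F_j$ is constant on the tuple with a value other than $\by_j$ with probability at most $2^{1-s}$. When $\bx_1$ is not bad, the algorithm chooses among at least $\eta d$ maps. Hence the probability that $\bx_1$ is not bad and the output is outside the list is at most
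\[\frac{m\,2^{1-s}}{\eta d}\le\eta.\]

If the support of $\mu$ contains a bad point, fix one such point $\bx^*$ and add the $m'$ vectors $o(\bx^*)+F'_j(z(\bx^*))$ to the list. A bad $\bx_1$ is within $2\rho$ of $\bx^*$, so it lies in the same cluster. By Lemma~\ref{lem:backup}, the output then misses the list with probability at most $\eta$.

All members of the list are $(2+\rho)$-close to $\bp$. There are at most $m+m'\le(1+4\eta)d$ of them, and their total probability, without the conditioning, is at least $1-3\eta$. Keep the $d+1$ most likely members. Their total probability is at least
\[\frac{1-3\eta}{1+4\eta}\ge1-\delta.\]

Finally, if $d<d_0$, return $R_U(X_1)$ with $U$ uniform in $[0,1)$. It differs from $R_U(\bp)$, which takes at most $d+1$ values, with probability at most $\EE\norm{X_1-\bp}_1\le3\sqrt{cd_0}$. This is at most $\delta$ when $c$ is small.
\end{proof}

Since $\log M=O(R+\log d)$, all the conditions on $d_0$ hold with $d_0=\mathrm{poly}(1/\delta)$. So we can take $s/c=\exp(O(\delta^{-1}\log(2/\delta)))$.

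\subsection{Upper Bound for Symmetric Algorithms}
Measure biases in units of $\eps/2$, so that $\bx=2\bp/\eps$. An \emph{estimate at scale $\sigma$} is the rescaled empirical mean of $\lceil(\eps\sigma)^{-2}\rceil$ fresh tosses. By Hoeffding's inequality its error has $L^6$ norm at most $C_1\sigma$, for an absolute constant $C_1$. This remains true if more tosses are used.

Let $\beta\in(0,1]$ be a parameter. Put
\[T=\beta^{-a_r},\qquad\beta_j=2^{r-j}\,T^{-(1-2^{-j})}\quad(0\le j\le r).\]
The $\beta_j$ decrease from $\beta_0\ge1$ to $\beta_r=\beta$, and $\beta_{j-1}/\beta_j^2=2^{j-r+1}T$. For a shift $U$, let
\[w_j(x)=\max\{1,\ \dist(x+U,\Z)/\beta_j\}.\]

\begin{algorithm}[H]
\caption{Symmetric estimation in $r$ rounds}
Draw $U$ uniformly from $[0,1)$\;
\ForEach{coin, in parallel}{
$W_0\gets1$\;
\For{$j=1,\dots,r$}{
Take an estimate $\hat x_j$ at scale $\beta_jW_{j-1}^{2/3}$, using at least $2\eps^{-2}\ln(8d/\delta)$ tosses if $j=r$\;
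$W_j\gets w_j(\hat x_j)$\;
}
Output $\lfloor\hat x_r+U\rfloor$ for this coin\;
}
\end{algorithm}

\begin{lemma}\label{lem:moments}
Fix $U$ and a coin with rescaled bias $x$, and write $w_j=w_j(x)$. Then, with absolute constants,
\[\EE W_j^{-4/3}=O(w_j^{-4/3})\qquad\text{and}\qquad\Pr\big(\lfloor\hat x_r+U\rfloor\ne\lfloor x+U\rfloor\big)=O(w_r^{-2}).\]
\end{lemma}
\begin{proof}
We have $1=w_0\le w_1\le\dots\le w_r$ and $|W_j-w_j|\le|\hat x_j-x|/\beta_j$. Conditioning on $W_{j-1}$ and applying Jensen's inequality gives
\[\norm{\hat x_j-x}_{L^6}\le C_1\beta_j\norm{W_{j-1}}_{L^6}^{2/3}.\]
Choose $K$ with $1+C_1K^{2/3}\le K$. By induction, $\norm{W_j}_{L^6}\le Kw_j$ and $\norm{\hat x_j-x}_{L^6}\le K\beta_jw_j^{2/3}$. By Markov's inequality,
\[\Pr\big(|\hat x_j-x|\ge\beta_jw_j/2\big)\le(2K)^6w_j^{-2}.\]
Outside this event $W_j\ge w_j/2$, and always $W_j\ge1$. This proves the first bound. The second is trivial if $w_r=1$. Otherwise $\dist(x+U,\Z)=\beta_rw_r$, so the two roundings agree outside the displayed event for $j=r$.
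\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\kappa=\log(2k/d)\in[1,d]$ and $\beta=c\kappa/d$, where $c\in(0,1)$ is small in terms of $\delta$. We may assume $r\le\lceil\log(2d)\rceil$, since further rounds change $(d/\kappa)^{a_r}$ only by a constant factor. The distance $\dist(x+U,\Z)$ is uniform on $[0,\frac12]$, so
\begin{equation}\label{eq:average}
\EE_U w_j(x)^{-4/3}\le2\beta_j\int_0^\infty\max(1,t)^{-4/3}\,dt=8\beta_j.
\end{equation}

\emph{Samples.}
By Lemma~\ref{lem:moments} and \eqref{eq:average}, the expected number of tosses of each coin is
\[O\Big(r+\frac{\log d}{\eps^2}+\frac1{\eps^2}\sum_{j=1}^r\frac{\beta_{j-1}}{\beta_j^2}\Big)=O\Big(\frac{T+\log d}{\eps^2}\Big).\]
Stop and return $\mathbf 0$ if the next round would bring the total above $4d/\delta$ times this bound. This happens with probability at most $\delta/4$. The resulting algorithm commutes with relabeling the coins and uses the stated number of samples. We analyze the list for the algorithm without this stopping rule.

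\emph{List size.}
By Hoeffding's inequality, all final estimates have error below $1$ except with probability $\delta/4$. In that case the output is $2$-close to $\bx$, as required. It also equals $R_U(\bx)+E$, where $E\in\{-1,0,1\}^d$ is defined as the coordinatewise sign of the output minus $R_U(\bx)$.

Divide $[0,1)$ into at most $d+\lceil1/\beta\rceil\le3d/c$ intervals of length at most $\beta$ on which $R_u(\bx)$ is constant. Let $J$ be the interval containing $U$. On each interval, $w_r(x_i)$ varies by a factor of at most $2$. A variable in $\{-1,0,1\}$ that is nonzero with probability $q$ has entropy $O(q^{2/3})$. So Lemma~\ref{lem:moments} and \eqref{eq:average} give an absolute constant $C_2$ with
\[\Pr(E\ne\mathbf 0)\le C_2d\beta=C_2c\kappa,\qquad \mathsf H(E\mid J)\le\sum_i\mathsf H(E_i\mid J)\le C_2c\kappa,\]
where $\mathsf H$ denotes Shannon entropy.

If $\kappa\le2\log(6/c)$, the first bound is at most $\delta/4$ for small $c$. Then the values of $R_u(\bx)$ form a list of size at most $d+1\le k$.

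Otherwise, apply Markov's inequality to $\log(1/\Pr(E\mid J))$. For small $c$, we have $\Pr(E\mid J)\ge2^{-\kappa/2}$ except with probability $\delta/4$. The number of pairs $(J,E)$ with this property is at most
\[(3d/c)\,2^{\kappa/2}\le d\,2^{\kappa-1}=k.\]
Each pair determines $R_U(\bx)+E$, and we list those of these vectors that are $2$-close to $\bx$. In both cases the total failure probability is at most $3\delta/4$.
\end{proof}

\subsection{\texorpdfstring{Upper Bound for $b$-Symmetric Algorithms}{Upper Bound for b-Symmetric Algorithms}}
We give each class its own shift. Following the idea of \cite{BM20}, we favor shifts that keep all coordinates of the class away from the integers.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:classes}]
Again use units of $\eps/2$. Take $b$ nonempty classes of size at most $D=\lceil d/b\rceil$. For a class $B$ and $u\in[0,1)$, let
\[\psi_{B,\bx}(u)=\min_{i\in B}\dist(x_i+u,\Z).\]
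This is at least $1/(4D)$ on at least half of $[0,1)$, so $\norm{\psi_{B,\bx}}_{L^2}\ge1/(6D)$. Draw shifts $(u_B)\in[0,1)^b$ by correlated sampling from
\[\phi_\bx(u)=\prod_B\psi_{B,\bx}(u_B)^2\big/\norm{\psi_{B,\bx}}_{L^2}^2,\]
and put $F(\bx)_i=\lfloor x_i+u_B\rfloor$ for $i\in B$. Every realization of $F$ commutes with integer translations and with permutations inside the classes, because these leave $\phi_\bx$ unchanged.

Suppose $\bx$ and $\bx'$ are $\alpha$-close. Then $|\psi_{B,\bx}-\psi_{B,\bx'}|\le\alpha$, so the normalized functions differ by at most $12D\alpha$ in $L^2$. Squared Hellinger distance is subadditive on products, and hence
\[\norm{\phi_\bx-\phi_{\bx'}}_{L^1}\le24D\alpha\sqrt b.\]
If the shifts agree, then $F(\bx)=F(\bx')$ unless $\psi_{B,\bx}(u_B)\le\alpha$ for some $B$. That event has probability at most $36bD^2\alpha^2$. So we can take $1/\alpha$ to be an integer of order $d/\sqrt b$ for which $\Pr(F(\bx)\ne F(\bx'))\le\delta/4$.

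Up to integer translation, the grid $\alpha\Z^d$ has $(3/\alpha)^d$ ordered pairs of $\alpha$-close points. By Hoeffding's inequality and a union bound, there are $O(d\log d)$ realizations of $F$ such that each pair is separated by at most a $\delta/2$ fraction of them.

Toss every coin $O(\log d/(\alpha\eps)^2)$ times, so that the estimate is $\alpha/2$-close to the true vector except with probability $\delta/2$. Round it coordinatewise to the nearest grid value, and apply a uniformly random one of the realizations. The list consists of their values at the rounded true vector. When the estimate is accurate the two grid points are $\alpha$-close, so the total failure probability is at most $\delta$.
\end{proof}

\section{Conclusion}
For fixed failure probability, the quadratic bound of \cite{CBPV26} holds without adaptivity, without logarithmic factors and without independence between the coins. Symmetric algorithms, which include theirs, cannot be improved in this way. With $r$ rounds and list size $d+1$ they cost $\widetilde\Theta(d^{2+1/(2^r-1)}/\eps^2)$.

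\paragraph{Open Problems.}
The constant in Theorem~\ref{thm:nonadaptive} grows exponentially in $1/\delta$, and our proof does not give a polylogarithmic dependence on $1/\delta$. At $k=d+1$, our bounds leave a factor $\log d$ for general algorithms and a factor $(\log d)^{a_r}$ for symmetric ones. We have also not determined the joint trade-off between $r$ and $b$.

\end{document}
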